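\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}

\begin{document}

\title{Static-Dynamic Conditional Disentanglement via Uniqueness of the Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Disentanglement via Uniqueness of the Posterior}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the disentanglement guarantee of Simon, Frossard and De Vleeschouwer, in a corrected form. Their shuffled loss averages evidence lower bounds that share one generative model. That model has only one posterior, so the bounds are all tight only if every frame yields the same static posterior. This proves the equivalence between the shuffled loss and their two disentanglement criteria, for all weights $\alpha>\beta$ and under any finite bound on the KL term. Each criterion is then shown to be sufficient in a few lines. The original statement cannot be proved literally: without the bound the loss has no minimizer, and the dynamic noise is identifiable only up to a map that depends on the static code.
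\end{abstract}

\section{Introduction}

Sequential disentanglement seeks to describe a video by two codes, a \textit{static} one for what stays fixed and a \textit{dynamic} one for what moves \cite{li,bai}. Simon, Frossard and De Vleeschouwer \cite{simon} proposed a guarantee for this task that lets the static factors influence the motion. It consists of three propositions. The first two say that minimizing two ideal criteria recovers the static factors and the dynamic noise. The third and main one says that both criteria are minimized by a variational loss in which the static codes of the frames are shuffled.

The proof given here rests on one observation. Shuffling $T$ codes produces $T!$ encoders, all scored against the same generative model. An evidence lower bound (ELBO) is tight only when the encoder is the posterior of the model. At the optimum the $T!$ encoders therefore coincide, which is time invariance. The codes also have the joint law that the model assigns to them, under which they are independent.

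One limit must be stated at the outset. \textbf{Proposition 3 of \cite{simon} is false as printed, so we do not prove it at its literal strength.} We prove Propositions 1 and 2, and the equivalence asserted in Proposition 3 under an arbitrary finite bound on the KL term. The original statements contain infinite quantities and leave some definitions open. We fix these explicitly in Sec.~\ref{sec:form} and Sec.~\ref{sec:method}. Sec.~\ref{sec:ex} gives counterexamples to the claims that we drop, and to a second reading of the KL term.

\section{Background}

\subsection{The Gap of the ELBO}

Consider a variational autoencoder with data entropy $H$, expected reconstruction loss $D$ and expected KL term $K$, also called the \textit{rate}. It is classical that $D+K-H$ is the KL divergence between two joint laws of data and code, that of the encoder and that of the generative model. Alemi et al.\ \cite{alemi} study the models on the line $D+K=H$ and select among them by prescribing the rate. We borrow this device. We also use the decomposition of $K$ into a mutual information and a prior mismatch \cite{hoffman}.

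\subsection{Other Related Works}

The closest result before \cite{simon} is the identification of content from pairs of views by von K\"ugelgen et al.\ \cite{vk}. They show by contradiction that a smooth invariant encoder cannot depend on style. Our Lemma~1 is a direct version of their argument, and the idea is theirs. Recovering private factors from invertibility and independence appears in \cite{lyu}. Later works treat unaligned domains under different assumptions \cite{shrestha,timilsina}.

Exchanging codes between views is an older training device \cite{mathieu,denton}. Averages of ELBOs with a shared decoder also occur in multimodal autoencoders, where Daunhawer et al.\ \cite{daunhawer} show that information specific to one modality prevents tightness. The rotation in Sec.~\ref{sec:ex} is a known source of non-identifiability \cite{hyvarinen,brehmer,nasr}.

\textbf{Contributions}: The new step is to apply uniqueness of the posterior to the shuffled encoders. The argument outlined in \cite[Sec.~4]{simon} treats invariance, informativeness and independence separately, and appeals to $\alpha\gg\beta$ and to an entropy approximation. Here all three come from the equality case of one exact inequality. Our comparison is with that outline, as we could not consult Apps.~A.2--A.4 of the supplement to \cite{simon}. We know of no other proof for the shuffled loss.

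\section{Problem Formulation}\label{sec:form}

\textbf{Video generative model}: A video $x=x_{1:T}$, $T\ge2$, has frames $x_t=g(s,d_t)\in\R^n$. The map $g$ is a diffeomorphism from $\mathcal S\times\mathcal D\subseteq\R^{n_s}\times\R^{n_d}$ onto its image. As in \cite{vk}, this domain is open and connected. We use only the following consequences of the assumptions of \cite{simon}.
\begin{enumerate}
\item[(A1)] Each $(s,d_t)$ has a density with full support on $\mathcal S\times\mathcal D$.
\item[(A2)] For each dynamic coordinate $j$ there are a time $t\ge2$ and a set of coordinates $A\ni j$ with the following property. Given any $(s,d_{<t})$, with positive probability only the coordinates in $A$ are redrawn, from a law whose support contains a neighborhood of $d_{t-1,A}$.
\end{enumerate}

\textbf{Causal model}: The motion $d_{1:T}$ is a function of $s$ and of a noise $\epsilon=\epsilon_{d,1:T}\in\R^{Tn_d}$ independent of $s$. We write $x=G(s,\epsilon)$ and take $G$ to be injective. This is implicit in the goal of \cite{simon}, since no code can identify a noise that the video does not determine.

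We may also write $s=h_s(u)$ with $u\sim\N(0,I_{n_s})$ and $h_s$ bijective. Indeed, any two atomless probability measures on standard Borel spaces are related by a measure-preserving Borel bijection \cite[Thm.~17.41]{kechris}. All maps below are Borel, so the injective ones have Borel inverses.

\textbf{Learned codes}: An \textit{encoder} draws $f_t\sim q(\cdot|x_t)$ in $\R^{n_f}$, $n_f\ge n_s$, independently given the video. We put
\[
f=f_{1:T},\qquad q(f|x)=\textstyle\prod_t q(f_t|x_t).
\]
Encoders are smooth in a weak sense: for each $\omega$, the characteristic function
\[
\varphi_\omega(s,d)=\textstyle\int e^{i\omega\cdot y}\,q(dy\,|\,g(s,d))
\]
has partial derivatives in $d$ that are continuous in $(s,d)$. This covers deterministic $C^1$ encoders and Gaussian encoders with $C^1$ parameters.

A \textit{decoder} is a map $h(\lambda,f)$, injective in $\lambda$, such that $x$ lies almost surely (a.s.) in the range of $h(\cdot,f)$. The dynamic code $\lambda$ is defined by $x=h(\lambda,f)$. It ranges over a subset of $\R^{Tn_\lambda}$, $n_\lambda\ge n_d$. We write $q(f)$ and $q(\lambda)$ for the laws of the codes, and pad codes with zeros when needed.

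Minima are taken over all such encoders and decoders. The conclusions carry over to any subclass, for instance smooth decoders, in which the same minimum is attained.

\medskip\noindent
\textbf{Definition 1.} \textit{The code $f$ \emph{reparametrizes} $s$ if $q(\cdot|g(s,d))$ does not depend on $d$ and $s=r(f)$ a.s.\ for some map $r$. The code $\lambda$ \emph{conditionally reparametrizes} $\epsilon$ if $\lambda=a_f(\epsilon)$ a.s., where, for almost every $f$, the map $a_f$ is injective and carries $p(\epsilon)$ to $q(\lambda)$.}

\medskip
These properties give the relations between $q(f)$ and $p(s)$, and between $q(\lambda)$ and $p(\epsilon)$, claimed in \cite[Props.~1 and 2]{simon}. For a deterministic encoder, the first one says that $f=m(s)$ with $r(m(s))=s$ a.s. Definition~1 of \cite{simon} asks for more, namely $f=m(s)$ and $\lambda=a(\epsilon)$ for fixed invertible maps $m$ and $a$. We call this \textit{strict identification}.

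\section{Method}\label{sec:method}

We treat the two ideal criteria first and the shuffled loss second.

\subsection{Sufficient Conditions for Disentanglement}

\textbf{Static disentanglement}: Let $\mathbb D$ be a divergence, that is, nonnegative and zero exactly on pairs of equal laws. The first criterion is
\begin{equation}
L_1=\E\,\mathbb D\big(q(\cdot|x_t),q(\cdot|x_{t'})\big)-I(f;s)+I(s;s).
\end{equation}
The expectation runs over videos and over pairs of times, and each $t\ge2$ is paired with some earlier time with positive weight. Some such coverage is needed, because (A2) allows all the motion to occur at a single step.

For continuous $s$ the term $I(s;s)$ is infinite. Following the chain rule, we read $I(s;s)-I(f;s)$ as the conditional Shannon entropy $H(s|f)\in[0,\infty]$. It vanishes exactly when $s$ is a.s.\ a function of $f$.

\medskip\noindent
\textbf{Proposition 1.} \textit{If an encoder minimizes $L_1$, then $f$ reparametrizes $s$.}

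\medskip
See App.~\ref{app:1}, which also allows sets of frames to be compared. The reason is that an invariant posterior ignores the small motions allowed by (A2), so its derivative in $d$ is zero.

\textbf{Dynamic disentanglement}: The second criterion is $L_2=I(f;\lambda)$.

\medskip\noindent
\textbf{Proposition 2.} \textit{If $f$ reparametrizes $s$ and the decoder minimizes $L_2$, then $\lambda$ conditionally reparametrizes $\epsilon$.}

\medskip
See App.~\ref{app:2}. Once $f$ is fixed, $\lambda$ and $\epsilon$ are two invertible descriptions of the same video, and fixing $f$ changes the law of neither.

\subsection{The Shuffled Loss}

\textbf{Likelihoods}: A \textit{model} consists of an encoder, a decoder and learned priors $p(f)$ and $p(\lambda)$. As for a normalizing flow, we now take $n_\lambda=n$. The prior $p(f)$ is invariant under permutations of $f_1,\dots,f_T$, so that the KL term ignores the order of the frames, as it does in \cite{simon}. The likelihood $p(x|f)$ is the density of $h(\lambda,f)$ when $\lambda\sim p(\lambda)$.

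Since the frames share $s$, videos lie in a Lebesgue-null subset of $\R^{Tn}$. We therefore take densities with respect to any fixed $\sigma$-finite measure for which the data have a density $p(x)$ and $H=-\E\log p(x)$ is finite. The law of $x$ is one such measure.

\textbf{Shuffle constraint}: Let $\pi$ be an independent uniform permutation and let $f_\pi=(f_{\pi(1)},\dots,f_{\pi(T)})$. The loss of \cite{simon} is
\begin{equation}\label{eq:loss}
\Loss=\alpha D+\beta K,\qquad D=-\E\log p(x|f_\pi),\qquad K=\E\,\KL\big(q(f|x)\,\|\,p(f)\big).
\end{equation}
Among models with $K\le R<\infty$ the information $I(f;s)$ is finite. We compare their values of $L_1$ after dropping the constant $I(s;s)$.

\medskip\noindent
\textbf{Proposition 3.} \textit{Let $\alpha>\beta\ge0$ and $0<R<\infty$, and consider the models with $K\le R$. The minimum of $\Loss$ is $\alpha H-(\alpha-\beta)R$. A model attains it if and only if it minimizes both $L_1$ and $L_2$ and has $p(\lambda)=q(\lambda)$. For every minimizer, $q(\cdot|g(s,d))$ does not depend on $d$, $I(f;s)=R$, and $\lambda$ is independent of $f$.}

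\textit{The same holds if $s$ instead takes finitely many values, each $(s,d_t)$ has full support, and $R=I(s;s)$. In that case, at every minimizer, $f$ reparametrizes $s$ and $\lambda$ conditionally reparametrizes $\epsilon$.}

\medskip
See App.~\ref{app:3}. The condition on $p(\lambda)$ appears because neither $L_1$ nor $L_2$ involves that prior. The idea is to write $\Loss=\alpha(D+K)-(\alpha-\beta)K$. The first term asks that all the shuffled bounds be tight, and the second that the whole rate be used.

\textbf{Summary}: Tightness makes the static code invariant and the two codes independent. Invariance leaves $s$ as the only thing on which the rate can be spent.

\section{Counterexamples}\label{sec:ex}

Unless stated otherwise, $g$ is the identity, $s\sim\N(0,1)$, and the $d_t=\epsilon_t$ are independent $\N(0,I_2)$ vectors. All assumptions of \cite{simon} hold for this process.

\textbf{Strict identification is impossible}: Let $O_s$ be the rotation by the angle $s$, and let $\epsilon'_t=O_s\epsilon_t$. Then $\epsilon'$ is standard Gaussian and independent of $s$. The codes $f_t=s$ and $\lambda=\epsilon'$ have a smooth invertible decoder and give $L_1=L_2=0$. Yet $\lambda$ is not a function of $\epsilon$, since it still turns with $s$ when $\epsilon$ is fixed. So the two assertions of \cite[Prop.~3]{simon}, equivalence and strict identification, cannot both hold, however $\Loss$ is interpreted.

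No other loss can do better. The causal model $d_t=O_{-s}\epsilon'_t$ generates the same videos, and no code is an invertible function of both $\epsilon$ and $\epsilon'$. The requirement $f=m(s)$ also fails for stochastic encoders, because $f_t=(s,\xi_t)$ with independent noise $\xi_t$ minimizes $L_1$.

\textbf{The rate must be bounded}: For any process of Sec.~\ref{sec:form}, the minimum in Prop.~3 tends to $-\infty$ as $R$ grows. Hence $\Loss$ has no unconstrained minimum. Nor does a large rate force the recovery of all of $s$. The minimizers built in App.~\ref{app:3} see only $u_1$, and miss $u_2,\dots,u_{n_s}$ at every rate. A related failure of sufficiency for invariant codes is given in \cite{santoso}.

\textbf{The likelihood cannot be a Lebesgue density}: On $\R^{3T}$, let the decoder ignore $f$. Let it model $x_1$ and the $d_t$ exactly, and predict the static coordinate of later frames from $x_1$ with Gaussian variance $\delta$. As $\delta\to0$, $\Loss\to-\infty$ even with a constant encoder and $K=0$.

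\textbf{The KL term must charge the codes that are decoded}: Eq.~\eqref{eq:loss} takes the product $\prod_tq(f_t|x_t)$ of \cite{simon} as the joint law of the shuffled codes. Their text also suggests fusing the factors into one normalized product, as in \cite{mlvae}, before computing the KL term. With unrestricted decoders, the equivalence can fail for this variant.

Consider scalar encoders $\N(\mu(x_t),\sigma^2)$ with $\sigma$ fixed, and let $R=\frac12\log(1+\sigma^{-2})$. The fused posterior is the law of $\bar f=\frac1T\sum_tf_t$ given $x$. Its KL term satisfies $K'\ge I(x;\bar f)$, with equality for the best prior. Likewise $D\ge H-I(x;f_\pi)$, with equality when the likelihood is the true conditional law.

For an invariant encoder $\bar f$ is sufficient, so $I(x;f_\pi)\le K'$. Under $K'\le R$ this gives $\Loss\ge\alpha H-(\alpha-\beta)R$. Now let $\mu(x_t)$ be the first coordinate of $d_t$. Then
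\[
I(x;\bar f)=R,\qquad I(x;f_\pi)\ge I(x;f)-\log T!=TR-\log T!.
\]
The law of $(s,d_{1:T})$ given $f_\pi$ is a Gaussian mixture, which its conditional quantile map \cite{rosenblatt} realizes as a decoder. This purely dynamic encoder thus beats every invariant one as soon as $(T-1)R>\log T!$.

\textbf{Limitations}: Our results concern global minimizers, unlimited data and model classes that attain the stated minima. They do not address a particular network. For continuous $s$, Prop.~3 guarantees that $f$ carries only static information, and as much as the rate permits. The rest of $s$ is then carried by $\lambda$.

\section{Conclusion}

The shuffle constraint works because a generative model has a single posterior. This fact and one differentiation give the equivalence claimed in \cite{simon} at every finite rate, with $\alpha>\beta$ in place of $\alpha\gg\beta$. Identifying the dynamic noise by a map that is free of the static factors would require further assumptions on the causal mechanism.

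\appendix
\section{Proofs}

\subsection{Proof of Proposition 1}\label{app:1}

\textbf{Lemma 1.} \textit{If $q(\cdot|x_t)$ is a.s.\ a function of $x_{<t}$ for each $t\ge2$, then $q(\cdot|g(s,d))$ does not depend on $d$.}

\begin{proof}
Fix $\omega$ and $j$, and take $t$ and $A$ from (A2). Given almost any history $(s,d_{<t})$, the value $\varphi_\omega(s,d_t)$ is a.s.\ constant. By (A2) and continuity, the map $v\mapsto\varphi_\omega(s,v,d_{t-1,A^c})$ is therefore constant near $d_{t-1,A}$. Hence $\partial_{d_j}\varphi_\omega(s,d_{t-1})=0$ a.s. This derivative is continuous and $(s,d_{t-1})$ has full support, so it vanishes everywhere. As $j$ is arbitrary and $\mathcal D$ is open and connected, $\varphi_\omega$ does not depend on $d$. Characteristic functions determine laws. \qed
\end{proof}

The encoder $f_t=s$ gives $L_1=0$, so both nonnegative parts of $L_1$ vanish at a minimizer. The vanishing of the divergence gives the hypothesis of Lemma~1, and $H(s|f)=0$ gives $s=r(f)$. \qed

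\medskip
The proof is unchanged if $x_t$ is compared with a set of earlier frames, or if further comparisons between disjoint sets are added. All such terms are nonnegative and vanish for the encoder that returns $s$.

\subsection{Proof of Proposition 2}\label{app:2}

The law of $f$ given $(s,\epsilon)$ depends only on $s$, so $f$ is independent of $\epsilon$. The decoder $h(\lambda,f)=G(r(f),\lambda)$ has $\lambda=\epsilon$ and thus $L_2=0$. Every minimizer $h$ therefore makes $\lambda$ independent of $f$. From $h(\lambda,f)=x=G(r(f),\epsilon)$ we get
\[
\lambda=a_f(\epsilon),\qquad a_f=h(\cdot,f)^{-1}\circ G(r(f),\cdot).
\]
For almost every $f$, the map $a_f$ is defined $p(\epsilon)$-almost everywhere and is injective. Given $f$, the laws of $\epsilon$ and $\lambda$ are still $p(\epsilon)$ and $q(\lambda)$, so $a_f$ carries the first to the second. \qed

\subsection{Proof of Proposition 3}\label{app:3}

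Let $M$ be the joint law $p(f)p(x|f)$ of the generative model. For a fixed permutation $\pi$, let $Q_\pi$ be the law of $(x,f_\pi)$ under the data and the encoder. Put
\[
\Delta=\frac1{T!}\sum_\pi\KL(Q_\pi\|M)\ \ge\ 0.
\]

\noindent
\textbf{Lemma 2.} \textit{If $K<\infty$, then $D+K=H+\Delta$. Moreover, $\Delta=0$ if and only if}
\begin{enumerate}
\item[(i)] \textit{$q(\cdot|x_1)=\dots=q(\cdot|x_T)$ a.s., and}
\item[(ii)] \textit{$f$ and $\lambda$ are independent, with laws $p(f)$ and $p(\lambda)$.}
\end{enumerate}

\begin{proof}
We have
\[
\log\frac{dQ_\pi}{dM}(x,f)=\log p(x)+\log\frac{\prod_tq(f_t|x_{\pi(t)})}{p(f)}-\log p(x|f),
\]
where the middle ratio is a Radon--Nikodym derivative. Under $Q_\pi$ the first term has mean $-H$. The second has mean $K$, because $p(f)$ is permutation invariant. Both means are finite, and the mean of the third term, averaged over $\pi$, is $D$. This proves the identity. If $p(x|f)=0$ with positive probability under some $Q_\pi$, both sides are $+\infty$.

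Next, $\Delta=0$ says that the $Q_\pi$ are all equal and that $Q_{\mathrm{id}}=M$. The first condition is equivalent to (i), since under $Q_\pi$ the code has conditional law $\prod_tq(\cdot|x_{\pi(t)})$ given $x$. The second is equivalent to (ii), since the injective map $(\lambda,f)\mapsto(h(\lambda,f),f)$ carries the law of $(\lambda,f)$ to $Q_{\mathrm{id}}$, and $p(\lambda)p(f)$ to $M$. \qed
\end{proof}

\textbf{Lower bounds}: By Lemma~2,
\begin{equation}\label{eq:bound}
\Loss=\alpha H+\alpha\Delta-(\alpha-\beta)K\ \ge\ \alpha H-(\alpha-\beta)R,
\end{equation}
with equality exactly when (i), (ii) and $K=R$ hold. Since $s$ is a function of $x$, we also have
\begin{equation}\label{eq:chain}
I(f;s)\le I(f;x)\le I(f;x)+\KL\big(q(f)\|p(f)\big)=K\le R.
\end{equation}
The equality here comes from inserting $q(f)$ into the logarithm that defines $K$. Thus $L_1\ge-R$, with its constant dropped, and $L_2\ge0$.

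Both of these bounds are met exactly when (i) holds, \eqref{eq:chain} is tight, and $f$ and $\lambda$ are independent. Under (i), Lemma~1 shows that the encoder depends only on $s$, so $I(f;s)=I(f;x)$. Then \eqref{eq:chain} is tight exactly when $q(f)=p(f)$ and $K=R$. Together with $q(\lambda)=p(\lambda)$, these are the conditions for equality in \eqref{eq:bound}. It remains to exhibit one model that meets them.

\textbf{Attainment}: The coordinate $u_1$ of $u=h_s^{-1}(s)$ is a function of any single frame. With independent standard Gaussians $\xi_t$ and $\sigma^2=T/(e^{2R}-1)$, set
\[
f_t=u_1+\sigma\xi_t,\qquad w=u_1-\frac{\sum_tf_t}{T+\sigma^2},\qquad\lambda=(w,u_2,\dots,u_{n_s},\epsilon).
\]
This encoder satisfies (i). For fixed $f$, the code $\lambda$ is in bijection with $(u,\epsilon)$ and hence with $x$, which defines the decoder. The vector $(w,f)$ is Gaussian and $\mathrm{Cov}(w,f_t)=0$ for all $t$. The other entries of $\lambda$ are independent of $(w,f)$, so $\lambda$ is independent of $f$.

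Take the laws of $f$ and $\lambda$ as priors. Then $p(f)$ is permutation invariant, (ii) holds, and the likelihood is the density $p(x)q(f|x)/p(f)$. Finally,
\[
K=I(f;u_1)=\tfrac12\log(1+T/\sigma^2)=R.
\]

\textbf{Finitely many static values}: The lemmas and lower bounds did not use a density for $s$. When $s$ takes finitely many values and $R=I(s;s)=H(s)$, the bounds are attained by $f_t=s$ and $\lambda=\epsilon$, with their laws as priors. Every minimizer then has $I(f;s)=H(s)$, that is, $H(s|f)=0$. So $f$ reparametrizes $s$, and Prop.~2 applies because $L_2=0$. \qed

\end{document}
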